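# Enumerative Branching within a Polynomial of the Best Merging Rule at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound can enumerate the solutions of an integer program with less work if it merges subproblems that have the same solutions. With one inequality, intervals of right-hand sides tell us which subproblems to merge. With two, the question is already NP-hard. We study it for problems whose incidence graph has bounded treewidth, with no restriction on the number of inequalities or the size of the coefficients. First, we describe merging rules by halfspaces, and we let $\kappa$ be the fewest halfspaces in a rule that admits no infeasible point. Second, we show for linear problems that $\kappa$ is at most the number of bags times the number of linear programming infeasibility certificates in any exhaustive search. The search may use any branching rule, clause learning, restarts, and splits and cuts confined to single bags. Third, we give a deterministic algorithm that finds an exact rule in time $g(w)(\kappa L)^{O(w)}$, where $L$ is the input length and $w$ is the width. If the decomposition comes from a variable order and the domains are listed, it also constructs the reduced decision diagram. Finally, we show that $\kappa$ can be exponentially smaller than both branch-and-bound trees on variables and diagrams that check one inequality at a time, and that the exponent must be linear in $w$ under the Exponential Time Hypothesis.

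**Keywords:** Branch-and-Bound · Decision Diagrams · Integer Programming · Solution Enumeration · Treewidth.

## 1 Introduction

Users of integer programming often want all solutions within some gap of the optimal value. A decision diagram stores these solutions compactly and lets us optimize other objective functions over them. Producing the diagram is the expensive part, since a branch-and-bound search may solve the same subproblem many times.

Two mechanisms shorten that search. We can *prune* a node whose Linear Programming (LP) relaxation is infeasible, and we can *merge* nodes that have the same solutions on the remaining variables. The first depends on choosing well where to branch and what to learn from each failure. The second depends on recognizing which Right-Hand Side (RHS) values are equivalent.

For one inequality, the equivalent RHS values form an interval that can be computed during the search [1, 2, 8]. Serra [33] showed that this picture breaks down with multiple inequalities. In his example, the system $5x_1+4x_2\le\rho^1$, $6x_1+10x_2\le\rho^2$ has the binary solutions $\{(0,0),(0,1),(1,0)\}$ on the region $[5,9)\times[10,\infty)\cup[5,\infty)\times[10,16)$, which is not a box. He proved that at most one explored node is a candidate for merging with a new node. He confirmed that candidate by enumerating all assignments to the last few variables, and asked for sufficient conditions that would reach larger problems.

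No such condition can be both complete and polynomial unless P = NP. The system $a\cdot x\le b$, $-a\cdot x\le -b$ is equivalent to an empty subproblem exactly when a subset sum instance has no solution. For the same reason, we cannot expect time polynomial in the size of the reduced diagram. We therefore ask a different question: if *some* search would finish quickly on a given problem, can we do nearly as well without knowing that search?

In this paper, we answer that question for problems of bounded treewidth and a broad class of searches. Pruning and merging both leave behind halfspaces in the space of RHS values, and a sufficient set of halfspaces can be learned from counterexamples.

### 1.1 Contribution

We define a *merging rule* as a set of halfspaces on the interfaces of a tree decomposition, and we call it *exact* if it admits no infeasible point. Let $\kappa$ be the size of a smallest exact rule. Our main result, Theorem 6, finds an exact rule in time $g(w)(\kappa L)^{O(w)}$. Here $L$ is the input length and $w$ is the width of the decomposition. Throughout, $g$ denotes a computable function that may change between statements.

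Theorems 4 and 5 show that short searches yield small rules. One consequence can be stated without any of our terminology:

> Consider an integer linear program with bounded variables whose incidence graph has treewidth $k$. Suppose that its infeasible integer points can be covered by $T\ge1$ boxes with infeasible LP relaxations. Without knowing those boxes, we can decide feasibility and optimize any linear function in time $g(k)(TL)^{O(k)}$.

The boxes need not form a tree. Hence, one algorithm is within a polynomial of every exhaustive LP-based search that branches on variables, including those that learn clauses and restart. The guarantee extends to splits and cuts inside a bag, to merging along a fixed order of bounded width, and to infeasibility proofs for mixed-integer problems.

The searches that we compare against must account for every point: they enumerate all solutions, prove infeasibility, or prove a given objective bound. We do not compete with a search that stops at its first solution, nor with cuts that span several bags.

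## 2 Decision Diagrams and Merging Rules

We consider problems of the form
$$F^i(x)=\sum_{j=1}^n f^i_j(x_j)\le\rho^i\quad(i=1,\dots,m),\qquad x\in D=D_1\times\dots\times D_n. \tag{P}$$
Each $\rho^i$ is an integer. Each $D_j$ is a nonempty finite set of integers, given as a list of intervals on which every $f^i_j$ is affine with integer coefficients. The problem is *tabulated* if every interval is a single value. It is *linear* if each $D_j$ is one interval and $f^i_j(x_j)=a_{ij}x_j$. A 0–1 linear problem can be written in either form.

Terms absent from the input are zero. An inequality *involves* the variables whose terms are present, and we assume that it involves at least one. The *incidence graph* joins each inequality to the variables that it involves. A bound on an objective function is just one more inequality.

An *ordered decision diagram* has layers $0,\dots,n$, with one root in the first and one terminal in the last. Arcs from layer $k-1$ to layer $k$ are labeled with values of $x_k$, and every node lies on a path from the root to the terminal. The diagram represents the labels of those paths. It is *reduced* if the arcs leaving each node have distinct labels and no two nodes in a layer have the same completions. Otherwise, we allow repeated labels.

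**Definition 1 (Decomposition).** *A decomposition of width $w$ is a rooted tree of $q$ bags, each with at most two children. Bag $t$ holds a set $J_t$ of variables and a set $I_t$ of inequalities, with $|J_t|+|I_t|\le w$. The bags holding any given variable or inequality form a nonempty subtree. Each term $f_j^i$ is assigned to one bag holding both $i$ and $j$, and each variable has one home among the bags holding it.*

If the incidence graph has treewidth $k$, then a decomposition of width $k+1$ with $q=O(n+m)$ can be found in time $g(k)(n+m)$ [11]. Otherwise, we regard the decomposition as part of the input, so that $q,w\le L$.

The variable order defines the *ordered decomposition*. It has bags $1,\dots,n$, and bag $k$ is the child of bag $k+1$. Bag $k$ holds $x_k$ and the inequalities whose first variable has index at most $k$ and whose last variable has index at least $k$. The width is at most $m+1$, and it can be much smaller.

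For each bag $t$ and each $i\in I_t$, we add a variable $s^i_t$ for the sum of the terms of inequality $i$ assigned to the subtree of $t$. Let $M\ge2$ be an integer with $\log M=O(L)$ that bounds the absolute value of every domain value and every such sum. Bag $t$ has the constraints
$$
\begin{aligned}
&x_j\in D_j && (j\in J_t),\\
&s^i_t=\sum_{f^i_j\text{ assigned to }t}f^i_j(x_j)+\sum_{c\text{ child of }t:\ i\in I_c}s^i_c && (i\in I_t),\\
&s^i_t\le\rho^i && (t\text{ is the highest bag holding }i),
\end{aligned}
$$
together with the bounds $\pm M$ on each variable appearing in them. These variables, at most $3w$ in number, form the *scope* of $t$. Let $Z_t$ be the set of integer vectors on the scope that satisfy the constraints of $t$. The constraints of all bags form an *extended formulation* of (P).

The *interface* of a non-root bag $t$ consists of the variables shared by its scope and the scope of its parent $t'$. These are $x_j$ for $j\in J_t\cap J_{t'}$ and $s^i_t$ for $i\in I_t\cap I_{t'}$, so there are at most $w$ of them. In the ordered decomposition, the interface of bag $k$ consists only of partial sums $s_k^i$. The values $\rho^i-s^i_k$ are then the RHS values of a node in layer $k$.

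**Definition 2 (Relaxed solution).** *A relaxed solution $z$ consists of one vector $z_t\in Z_t$ for each bag $t$. For a non-root bag $t$, let $u_t$ and $v_t$ be the restrictions to its interface of $z_t$ and of the vector of its parent, respectively. Let $x(z)\in D$ be obtained by reading each variable at its home.*

If $u_t=v_t$ for all $t$, then $x(z)$ is feasible, and every feasible point arises in that way. Merging nodes amounts to tolerating some differences between $u_t$ and $v_t$. A *halfspace* is a set $\{u:a\cdot u\ge h\}$, where we allow $a=0$. It *separates* two points if it contains exactly one of them.

**Definition 3 (Merging rule).** *A merging rule $\mathcal H$ gives each non-root bag $t$ a finite set $\mathcal H_t$ of halfspaces on its interface. Its size is $\sum_t|\mathcal H_t|$. A relaxed solution respects $\mathcal H$ if, for every $t$, no member of $\mathcal H_t$ separates $u_t$ and $v_t$. The rule is exact if $x(z)$ is feasible for every $z$ that respects it. We let $\kappa$ be the smallest size of an exact rule, or $1$ if that size is $0$.*

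For an exact rule, the points $x(z)$ with $z$ respecting the rule are precisely the solutions of (P). Taking all integer thresholds on all interface coordinates gives an exact rule, and therefore
$$\kappa\le qw(2M+1). \tag{1}$$
That rule corresponds to ordinary dynamic programming. Our interest is in problems where $\kappa$ is far smaller than $M$.

## 3 Related Work

For one inequality, the reduced diagram can be constructed in time polynomial in its size [1, 2, 8, 33]. Minato et al. [32] use intervals to intersect one inequality with a given diagram. For multiple inequalities, equivalence has been detected through subtrees in which every assignment is feasible [5] and through the populated layers of Serra [33]. Those conditions come with no guarantee relative to the best possible search.

Problems of bounded treewidth are tractable when the domains and partial sums are small [18, 19], or when the constraints may be slightly violated [10]. With large coefficients they remain NP-hard, since they include subset sum. By (1), our running time is pseudo-polynomial for fixed width, but it may be polynomial even when $M$ is exponential.

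Another line of work asks whether short proofs can be found efficiently. For general problems, tree-like resolution proofs can be found in quasi-polynomial time [7], whereas finding short resolution proofs is NP-hard [6]. Gläser and Pfetsch [21] prove hardness results for finding small branch-and-bound trees. We restrict the width, and we return a merging rule rather than a proof of the original kind. The closest guarantee in form that we know is that of Abo Khamis et al. [3], who evaluate joins of bounded treewidth in time polynomial in the size of a smallest cover by boxes. Their boxes are supplied by database indices. Here, the boxes and their LP multipliers are unknown.

Refining a relaxation until it has no spurious solution is an established idea in decision diagrams [23], verification [16, 20], and network design [12]. Helber et al. [24] recently studied the smallest refinement that removes the conflicts observed so far. We are not aware of an earlier method that bounds the total effort by a polynomial in the size of the best exact rule made of halfspaces.

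Several of our ingredients come from elsewhere. Lemma 1 is a form of interpolation from Farkas multipliers [31]. Learning one halfspace by cutting its set of candidates is due to Maass and Turán [30]. Running a learner on all labelings of the counterexamples follows Ben-David et al. [9]. Doubling weights and selecting a net follows Clarkson [17] and Brönnimann and Goodrich [13]. A difficulty in our setting is that a counterexample reveals neither which halfspace was missing nor the bag in which it was missing.

## 4 Prior Results

Our algorithm relies on three published theorems.

**Theorem 1 (Grünbaum [22]).** *Every closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

**Theorem 2 (Lenstra [29], Kannan [28]).** *An integer linear program with $d$ bounded variables and encoding length $\ell$ can be solved in time $g(d)\ell^{O(1)}$.*

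**Theorem 3 (Chazelle & Matoušek [15]).** *Let $\mathcal R$ be a family of subsets of a finite set $X$. Suppose that, for every $Y\subseteq X$, the family $\{R\cap Y:R\in\mathcal R\}$ has $O(|Y|^d)$ members and can be listed in time $O(|Y|^{d+1})$. For any $r\ge2$, we can find deterministically, in time $g(d)r^{O(d)}|X|$, a subset of $X$ of size $O(dr\log(dr))$ that meets every $R\in\mathcal R$ with $|R|>|X|/r$.*

We also use a standard fact about arrangements. The *pattern* of a point with respect to $\gamma$ halfspaces is the set of those containing it. In dimension $p$ there are at most $(\gamma+1)^p$ patterns. They can be listed by linear programming, adding one halfspace at a time.

## 5 The Case of a Known Search

In this section, we turn a completed search into an exact rule. We begin with linear problems and a model of search that charges only for arithmetic reasoning.

A *test* is an inequality $\pi\cdot y\le\pi_0$ with integer data on the variables $y$ of one scope. Its two *outcomes* are $\pi\cdot y\le\pi_0$ and $\pi\cdot y\ge\pi_0+1$. A *nogood* is a set of outcomes that makes the LP relaxation of the extended formulation infeasible.

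**Definition 4 (Nogood proof).** *A nogood proof is a finite set of tests and a set of nogoods on those tests, such that every choice of one outcome per test satisfies one of the following:*

- *the chosen outcomes include a nogood; or*
- *every $x\in D$ satisfying the chosen outcomes of the tests on single variables $x_j$ is feasible.*

A branch-and-bound tree that branches on variables and enumerates all solutions is a nogood proof, with one nogood for each pruned leaf. Each step of bound propagation on an inequality adds one nogood, consisting of its reasons and the negation of its conclusion. Clauses obtained by conflict analysis [4] are propositional consequences of nogoods, so they cost nothing, and neither do restarts. Branching on a split inside a scope is a test. A cut inside a scope that is derived from such a split costs two nogoods, one for each side of the split combined with the negated cut.

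**Theorem 4.** *If a linear problem has a nogood proof with $T\ge1$ nogoods, then $\kappa\le qT$.*

The proof handles one nogood at a time through the following lemma.

**Lemma 1.** *Let $Y_t\subseteq Z_t$ for each bag $t$. Suppose that no real vector has its restriction to the scope of $t$ in $\operatorname{conv}(Y_t)$ for all $t$. Then there is a rule with at most one halfspace per bag such that no relaxed solution respecting it has $z_t\in Y_t$ for all $t$.*

*Proof.* The claim is trivial if some $Y_t$ is empty. Otherwise, consider the image of $\prod_t\operatorname{conv}(Y_t)$ under the linear map $z\mapsto(u_t-v_t)_t$. The scopes containing any variable form a subtree, so vectors that agree on all interfaces are restrictions of a single vector. Hence, the image is a polytope that misses the origin. It follows that there are vectors $\mu_t$ with
$$\sum_t\mu_t\cdot(u_t-v_t)>0\qquad\text{on }\prod_t\operatorname{conv}(Y_t).$$

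We can write this sum as $\sum_t\phi_t(z_t)$, where
$$\phi_t(z_t)=\mu_t\cdot u_t-\sum_{c\text{ child of }t}\mu_c\cdot v_c$$
and the first term is $0$ at the root. Define $h_t=\min_{Y_t}\phi_t+\sum_{c\text{ child of }t}h_c$ from the leaves upward. The value at the root is the sum of all the minima, which is positive. Give each non-root bag the halfspace $H_t=\{u:\mu_t\cdot u\ge h_t\}$.

Suppose that $z$ respects this rule and that $z_t\in Y_t$ for all $t$. We show by induction that $\mu_t\cdot u_t\ge h_t$. For each child $c$, we have $u_c\in H_c$ by induction, and thus $v_c\in H_c$. Therefore,
$$\mu_t\cdot u_t=\phi_t(z_t)+\sum_c\mu_c\cdot v_c\ge h_t.$$
At the root, this says that $0$ is at least a positive number, a contradiction. $\square$

*Proof (Theorem 4).* Assign each test to one bag whose scope contains its variables. For a test on a single variable $x_j$, use the home of $x_j$.

Given a nogood, let $Y_t$ consist of the vectors in $Z_t$ that satisfy its outcomes assigned to $t$. The constraints of each bag are linear. Hence, a real vector with all restrictions in $\operatorname{conv}(Y_t)$ would satisfy both the LP relaxation and the nogood, which is impossible. We may thus apply Lemma 1. Let $\mathcal H$ be the union of the resulting rules over all nogoods, which has size at most $qT$.

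Let $z$ respect $\mathcal H$, and choose an outcome for each test by evaluating it on the vector of its assigned bag. By Lemma 1, these outcomes include no nogood. The second condition of Definition 4 must then hold. Since $x(z)$ satisfies the chosen outcomes on single variables, it is feasible. $\square$

Searches that merge nodes are covered by the next result, which does not require linearity. We write $f_k$ and $F$ for the vectors with coordinates $f^i_k$ and $F^i$.

**Theorem 5.** *Suppose that every infeasible point of (P) is represented in one of several ordered diagrams with $S\ge1$ nodes in total. Suppose also that each diagram has a vector $\lambda\ge0$ such that $\lambda\cdot F(x)>\lambda\cdot\rho$ for all the points that it represents. Then $\kappa\le S$ for the ordered decomposition.*

*Proof.* Let $C_k$ be the set of inequalities whose last variable is $x_k$. Let $O_k=I_k\setminus C_k$, which indexes the interface of bag $k$, and let $O_0=\emptyset$. Note that $O_n=\emptyset$.

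For a node $p$ in layer $k$ of a diagram with vector $\lambda$, define
$$h(p)=\min\sum_{j\le k}\lambda\cdot f_j(x_j)-\sum_{i\in C_1\cup\dots\cup C_k}\lambda_i\rho^i,$$
where the minimum is over the paths from the root to $p$. Then $h$ is $0$ at the root and positive at the terminal. For $1\le k<n$, we add the halfspace $\{u:\sum_{i\in O_k}\lambda_iu^i\ge h(p)\}$ to $\mathcal H_k$.

Suppose that $z$ respects $\mathcal H$ and that $x=x(z)$ is infeasible. Let $p_0,\dots,p_n$ be a path representing $x$ in one of the diagrams. We claim that $\sum_{i\in O_k}\lambda_iu_k^i\ge h(p_k)$ for $k=0,\dots,n$. This is clear for $k=0$. If it holds for $k-1$, then $v_{k-1}$ satisfies the same inequality. The constraints of bag $k$ then give
$$
\begin{aligned}
\sum_{i\in O_k}\lambda_iu^i_k
&=\sum_{i\in O_{k-1}}\lambda_iv^i_{k-1}+\lambda\cdot f_k(x_k)-\sum_{i\in C_k}\lambda_is^i_k\\
&\ge h(p_{k-1})+\lambda\cdot f_k(x_k)-\sum_{i\in C_k}\lambda_i\rho^i\ \ge\ h(p_k).
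\end{aligned}
$$
For $k=n$, we obtain $0\ge h(p_n)>0$, a contradiction. $\square$

For example, consider a search of a linear problem with $N$ nodes that assigns the variables in order, merges nodes with identical RHS values, and prunes by LP. The paths to a pruned node, followed by arbitrary values, form a diagram with at most $N+n$ nodes. Farkas' lemma supplies its vector $\lambda$, so $\kappa\le N(N+n)$.

For a single inequality whose reduced diagram has $N$ nodes, the complement of that diagram gives $\kappa=O(N+n)$. The algorithm of the next section is therefore polynomial in the output in that case, as the interval method is.

## 6 The Case of an Unknown Search

We now find an exact rule with no knowledge of a good search.

**Theorem 6.** *Given (P) and a decomposition of width $w$, a deterministic algorithm finds an exact rule in time $g(w)(\kappa L)^{O(w)}$. The rule has $O(w\kappa\log(2w\kappa))$ halfspaces per bag. Within the same time, we can decide whether (P) is feasible and optimize over its solutions any given function of the same form as the $F^i$.*

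We split the proof into three lemmas. The first tests a proposed rule. The other two show that only a few proposals can fail.

### 6.1 Testing a Rule

**Lemma 2.** *Let $\mathcal G$ be a rule with at most $\gamma$ halfspaces per bag, each of encoding length at most $b$. Let $F^0$ have the same form as the $F^i$. In time $g(w)(\gamma+L)^{O(w)}b^{O(1)}$, we can maximize $F^0(x(z))$ over the relaxed solutions respecting $\mathcal G$, or find that there are none.*

*Proof.* A relaxed solution respects $\mathcal G$ exactly when $u_t$ and $v_t$ have the same pattern for every $t$. Each interface has at most $(\gamma+1)^w$ patterns, and each bag meets at most three interfaces.

For a bag $t$, fix a pattern on each of those interfaces and one domain interval for each variable in $J_t$. Subject to these choices, we maximize over $Z_t$ the terms of $F^0$ whose variables have their home at $t$. After scaling, the strict inequalities in a pattern can be replaced by non-strict ones on integer points. This is then an integer linear program with at most $3w$ variables, to which Theorem 2 applies.

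There are $(\gamma+L)^{O(w)}$ such programs. We combine their values by dynamic programming from the leaves to the root, keeping one table entry for each pattern of each interface. $\square$

By maximizing each $F^i$ in turn, we either confirm that $\mathcal G$ is exact or obtain a relaxed solution $z$ that respects $\mathcal G$ and has $x(z)$ infeasible. We call such a $z$ a *counterexample*.

### 6.2 Choosing a Rule

A counterexample cannot respect a smallest exact rule. Hence, some halfspace of that rule separates some pair $(u_t,v_t)$. Since we do not know which one, we record the pair at every bag and favor the halfspaces that separate many recorded pairs.

Fix a guess $r\ge1$ for $\kappa$, and let
$$\varepsilon=\frac1{6r},\qquad \alpha=\lceil\log_{3/2}(12r)\rceil,\qquad\text{so that}\qquad 2(2/3)^\alpha\le\varepsilon.$$

Consider a non-root bag whose interface has dimension $p\le w$. Let $B=[-M,M]^p\cap\mathbb Z^p$, and write $\hat u=(u,1)$. Each $\theta\in\Omega=[-1,1]^{p+1}$ defines a halfspace $H_\theta=\{u:\theta\cdot\hat u\ge0\}$. We normalize volumes so that $\Omega$ has volume $1$.

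The bag keeps a list of recorded pairs of points of $B$, with repetitions allowed. The hyperplanes $\{\theta:\theta\cdot\hat u=0\}$, over all recorded points $u$, divide $\Omega$ into full-dimensional polytopes that we call *cells*. All $\theta$ in the interior of a cell $\Gamma$ give halfspaces $H_\theta$ containing the same recorded points. Let $\sigma(\Gamma)$ be the number of recorded pairs that these halfspaces separate. The *weight* of the cell is
$$\omega(\Gamma)=\operatorname{vol}(\Gamma)^\alpha\,2^{\sigma(\Gamma)}.$$
Its *representative* is $H_\theta$ for the centroid $\theta$ of $\Gamma$. Let $W_t$ be the total weight of the cells of bag $t$, which is initially $1$.

Starting with empty lists, each *round* of the algorithm consists of three steps.

1. For each non-root bag $t$, select a set $\mathcal G_t$ of representatives with the following property. If $u,v\in B$ are not separated by any member of $\mathcal G_t$, then the cells whose representatives separate them have total weight at most $\varepsilon W_t$.
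2. Test $\mathcal G$ with Lemma 2. If it is exact, return it.
3. Otherwise, take a counterexample and record $(u_t,v_t)$ at every non-root bag $t$.

**Lemma 3.** *In each round, every $W_t$ grows by a factor of at most $1+2\varepsilon$.*

*Proof.* Let $(u,v)$ be the new pair at bag $t$. An old cell $\Gamma$ is divided into at most four new cells, and at most two of them separate $u$ and $v$. Since $\alpha\ge1$, the sum of $\operatorname{vol}(\Gamma')^\alpha$ over these new cells $\Gamma'$ is at most $\operatorname{vol}(\Gamma)^\alpha$. Hence, the weight inside $\Gamma$ increases by at most
$$\Delta(\Gamma)=2^{\sigma(\Gamma)}\sum_{\Gamma'\subseteq\Gamma\text{ separating }u,v}\operatorname{vol}(\Gamma')^\alpha\ \le\ \omega(\Gamma).$$

The counterexample respects $\mathcal G$. By Step 1, the cells whose representatives separate $u$ and $v$ therefore contribute at most $\varepsilon W_t$ to the increase.

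For any other cell $\Gamma$, the representative contains both points or neither. A separating cell $\Gamma'\subseteq\Gamma$ thus disagrees with the representative on some $y\in\{u,v\}$. This means that $\Gamma'$ lies in one closed halfspace bounded by $\{\theta:\theta\cdot\hat y=0\}$, while the centroid of $\Gamma$ lies in the other. By Theorem 1,
$$\operatorname{vol}(\Gamma')\le(1-1/e)\operatorname{vol}(\Gamma)\le\tfrac23\operatorname{vol}(\Gamma).$$
Consequently, $\Delta(\Gamma)\le2(2/3)^\alpha\omega(\Gamma)\le\varepsilon\omega(\Gamma)$. These cells also contribute at most $\varepsilon W_t$. $\square$

The next lemma shows that no halfspace can be confined to a cell that is too small, regardless of its coefficients. Let
$$K=(w+1)!\,M^{w+1},\qquad\delta=\frac1{2(w+1)KM},\qquad\Lambda=\lceil(w+1)\log_2(1/\delta)\rceil.$$
Note that $\Lambda=O(w^2\log(wM))$.

**Lemma 4.** *For any halfspace $H$ and any list of recorded pairs, some cell of volume at least $2^{-\Lambda}$ separates exactly the same recorded pairs as $H$.*

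*Proof.* Consider the system
$$\theta\cdot\hat u\ge1\quad(u\in B\cap H),\qquad\theta\cdot\hat u\le-1\quad(u\in B\setminus H).$$
Since $B$ is finite, we obtain a solution by slightly shifting and then scaling the inequality defining $H$. The vectors $\hat u$ span $\mathbb R^{p+1}$, so the system has a vertex $\theta^*$. By Cramer's rule, $\|\theta^*\|_\infty\le K$.

The point $\theta^\circ=\theta^*/(2K)$ lies in $[-\frac12,\frac12]^{p+1}$ and satisfies $|\theta^\circ\cdot\hat u|\ge1/(2K)$ for all $u\in B$. If $\|\theta-\theta^\circ\|_\infty<\delta$, then $|(\theta-\theta^\circ)\cdot\hat u|<1/(2K)$, so no sign changes. This open cube therefore lies in a single cell, and that cell agrees with $H$ on every recorded point. The normalized volume of the cube is $\delta^{p+1}\ge2^{-\Lambda}$. $\square$

We now have what we need for the main result.

*Proof (Theorem 6).* **Number of rounds.** Suppose that $r\ge\kappa$ and that $R\ge1$ rounds have produced counterexamples. Fix a smallest exact rule $\mathcal H$. Every counterexample has a pair separated by one of the at most $\kappa$ halfspaces of $\mathcal H$. Hence, for some bag $t$, one halfspace of $\mathcal H_t$ separates at least $R/r$ recorded pairs. Lemmas 4 and 3 give
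$$2^{-\alpha\Lambda}\,2^{R/r}\ \le\ W_t\ \le\ (1+2\varepsilon)^R\ \le\ 2^{3\varepsilon R}\ =\ 2^{R/(2r)}.$$
Therefore, $R\le2r\alpha\Lambda$.

We run the algorithm afresh for $r=1,2,4,\dots$, and abandon each run after $2r\alpha\Lambda+1$ rounds. Any rule returned is exact, and one is returned for some $r<2\kappa$. Each run has $(rL)^{O(1)}$ rounds.

**Computing the cells.** The cells of a bag are defined by $(rL)^{O(1)}$ hyperplanes in dimension at most $w+1$. We can list and triangulate them, and so compute their volumes, centroids, and weights exactly, in time $g(w)(rL)^{O(w)}$. The same expression bounds the encoding length of the results. These lengths do not compound from round to round, because the recorded points are always integer vectors bounded by $M$.

**Computing Step 1.** Suppose that bag $t$ has $N$ cells. Let $X$ contain $\lceil N\omega(\Gamma)/W_t\rceil$ copies of each cell $\Gamma$, so that $|X|\le2N$. For real points $u$ and $v$, let $R_{u,v}$ consist of the copies whose representatives separate them. If the corresponding cells weigh more than $\varepsilon W_t$, then
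$$|R_{u,v}|>\varepsilon N\ge|X|/(12r).$$

For $Y\subseteq X$, the set $R_{u,v}\cap Y$ is determined by the patterns of $u$ and $v$ with respect to the representatives in $Y$. There are at most $(|Y|+1)^{2w}$ such sets, and we can list them by linear programming. Theorem 3 thus applies with $d=O(w)$ and parameter $12r$, with the time multiplied by a polynomial in the encoding length of the representatives. It yields a set $\mathcal G_t$ of size $O(wr\log(2wr))$ with the required property.

**Total time.** By Lemma 2, Step 2 also takes time $g(w)(rL)^{O(w)}$. Summing over all rounds and runs gives $g(w)(\kappa L)^{O(w)}$. For the final rule, the points $x(z)$ are precisely the solutions of (P). One more application of Lemma 2 decides feasibility and optimizes the given function. $\square$

### 6.3 Consequences

An exact rule provides a sufficient condition for equivalence in every layer of the diagram. We call an assignment to $x_1,\dots,x_k$ *live* if it satisfies all inequalities that involve no later variable.

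**Corollary 1 (Reduced diagram).** *Let $\mathcal G$ be an exact rule for the ordered decomposition. Two live assignments to $x_1,\dots,x_k$ have the same completions if their partial sums have the same pattern with respect to $\mathcal G_k$. If (P) is tabulated and that decomposition has width $w$, then its reduced diagram can be constructed in time $g(w)(\kappa L)^{O(w)}$.*

*Proof.* Let $y$ and $y'$ be two such assignments, and let $(y,y'')$ be feasible. Fill bags $1,\dots,k$ with the values and partial sums of $y'$. Fill the remaining bags with those of $(y,y'')$. This relaxed solution can disagree only on the interface of bag $k$, where the patterns coincide. It therefore respects $\mathcal G$, and $(y',y'')$ is feasible. The converse follows by symmetry.

To construct the diagram, we obtain $\mathcal G$ from Theorem 6 and branch from the root, keeping one live assignment for each pattern reached in each layer. We extend each kept assignment by every value of the next variable. An extension is discarded if it is not live. Otherwise, it gives an arc to the node of its pattern.

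By the first claim and backward induction, the paths from each node to the terminal are the completions of its kept assignment. Layer $k$ has at most $(|\mathcal G_k|+1)^w$ nodes. We finish by deleting the nodes that do not reach the terminal and merging equivalent nodes from the bottom up [14]. $\square$

Theorem 4 lets us replace $\kappa$ by the number of nogoods of any proof, in both Theorem 6 and Corollary 1. When all tests are bounds on variables, that number does not depend on the decomposition.

**Corollary 2 (Covers by boxes).** *Consider a linear problem whose incidence graph has treewidth $k\ge1$. If its infeasible points are covered by $T\ge1$ boxes with integer bounds and infeasible LP relaxations, then we can decide feasibility and optimize any linear function in time $g(k)(TL)^{O(k)}$.*

*Proof.* Take the bounds of the boxes as outcomes of tests, and the boxes as nogoods. If a choice of outcomes is satisfied by an infeasible point, then it includes the bounds of a box containing that point. Hence, we have a nogood proof. We compute a decomposition [11] and apply Theorems 4 and 6. $\square$

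**Corollary 3 (Continuous variables).** *Consider a mixed-integer linear program with integer data, finite bounds on all variables, and an incidence graph of treewidth $k\ge1$. Suppose that the assignments to its integer variables are covered by $T\ge1$ boxes on which the LP relaxation is infeasible. Then we can prove infeasibility in time $g(k)(TL)^{O(k)}$.*

*Proof.* We may assume that the boxes have integer bounds and lie within the original bounds. On each box, the minimum over real points of the largest constraint violation is positive. It is also the value of a linear program of size polynomial in $L$. It therefore exceeds $2^{-b}$, for some $b$ that is polynomial in $L$ and independent of the box.

Choose $\eta=2^{-b'}$, with $b'$ polynomial in $L$, such that $\eta\sum_j|a_{ij}|\le2^{-b}$ for all $i$. Replace each continuous variable by $\eta$ times an integer variable, add $2^{-b}$ to each RHS, and scale to integer data. Any solution of the original problem rounds down to a solution of the new one, so it suffices to prove that the new problem is infeasible. The incidence graph is unchanged, and every box still has an infeasible LP relaxation. Corollary 2 applies. $\square$

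## 7 Lower Bounds

We first show that general rules can be much stronger than either of the two mechanisms from the introduction. The diagrams in the second item below are those of Theorem 5 with unit vectors $\lambda$. They justify each rejection by a single inequality, as the interval method does.

**Theorem 7.** *For each $\ell\ge1$, there is an infeasible 0–1 linear problem with three inequalities and size polynomial in $\ell$ such that, for every variable order, $\kappa=O(\ell^3)$ while:*

- *every cover of its points by boxes with infeasible LP relaxations has at least $2^\ell$ boxes; and*
- *every cover by ordered diagrams, each of whose points all violate one same inequality, has at least $2^\ell$ nodes.*

*Proof.* We use an equation $a\cdot x=b$ on $4\ell^2$ binary variables, with coefficients of $O(\ell)$ bits, due to Hosaka et al. [25]. For every variable order, it has $2^\ell$ solutions whose partial sums on some initial segment of the order are pairwise distinct [1, proof of Theorem 10]. Add $2\ell+1$ binary variables $y$ with sum $Y$, and consider
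$$a\cdot x+2Y\le b+2\ell+1,\qquad-a\cdot x\le-b,\qquad-2Y\le-(2\ell+1).$$

Points with $Y\ge\ell+1$ violate the sum of the first two inequalities, and points with $Y\le\ell$ violate the third. Each of these sets has an ordered diagram with $O(\ell^3)$ nodes that counts $Y$. Hence, $\kappa=O(\ell^3)$ by Theorem 5.

For the first item, we follow Jeroslow [27]. Fix $x^*$ with $a\cdot x^*=b$. If a box contains a point $(x^*,y)$ and fixes at most $\ell$ coordinates of $y$, then it contains a real point $(x^*,y')$ with $2Y=2\ell+1$. That point satisfies all three inequalities. Hence, each box of the cover contains at most $2^\ell$ of the $2^{2\ell+1}$ points $(x^*,y)$.

For the second item, fix $y$ with $Y=\ell+1$ and combine it with the $2^\ell$ solutions above. These points violate only the first inequality, and they do so by exactly $1$. Suppose that two of their paths share a node at the end of the initial segment. Joining the prefix with the smaller sum to the other suffix gives a point with the same $y$ and $a\cdot x\le b-1$. That point satisfies the first inequality, so it cannot be in the diagram. The $2^\ell$ paths therefore use distinct nodes. $\square$

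We next show that the exponent in Theorem 6 is optimal up to a constant factor. Recall that the ordered decomposition has width at most $m+1$.

**Theorem 8.** *Assume the Exponential Time Hypothesis. There is $c>0$ such that, for every even $m\ge2$, no algorithm decides the feasibility of 0–1 linear problems with $m$ inequalities in time $O((\kappa L)^{cm})$, where $\kappa$ refers to the ordered decomposition.*

*Proof.* By the sparsification lemma [26], there are constants $C,\tau>0$ such that 3-SAT with $\nu$ variables and at most $C\nu$ clauses cannot be decided in time $O(2^{\tau\nu})$.

For each clause, require that its literals and two new binary variables sum to $3$. Each left-hand side lies between $0$ and $5$, so a group of these equations is equivalent to their combination with weights $1,6,6^2,\dots$. Divide the equations evenly into $m/2$ groups, and write each combined equation as two inequalities.

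For fixed $m$, we have $L=\nu^{O(1)}$ and $M\le\nu^{O(1)}6^{2C\nu/m}$. By (1),
$$(\kappa L)^{cm}\le\nu^{O(1)}\,6^{2cC\nu},$$
where the degree of the polynomial may depend on $m$. This is $O(2^{\tau\nu})$ whenever $c<\tau/(2C\log_26)$. $\square$

## 8 Conclusion

This paper considered how much repetition can be avoided in enumerative branching when equivalence between subproblems is NP-hard to recognize.

Our first contribution is a common measure for pruning and merging. For linear problems, any nogood proof yields an exact rule with at most one halfspace per nogood in each bag, however complicated its search may have been. A search with merging in a fixed order yields a rule as well.

Our second and main contribution is an algorithm that, for fixed width, finds an exact rule in time polynomial in the input length and the size of the smallest rule. For tabulated problems with an order of bounded width, that rule is a sufficient condition for equivalence in every layer, and it leads directly to the reduced diagram.

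Our third contribution is a pair of lower bounds. They show that general rules can be exponentially smaller than covers by boxes or by diagrams for single inequalities, and that the exponent of the algorithm is optimal up to a constant factor under the Exponential Time Hypothesis.

We have not implemented the algorithm, and its polynomials have high degree. A practical version would likely sample halfspaces instead of listing all cells. Our guarantee also leaves out cuts that span several bags, as well as searches that merge nodes while changing the variable order. Whether either can be matched at bounded treewidth remains open.
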